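\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\ddc}{dd^c}
\newcommand{\db}{\bar\partial}
\newcommand{\cc}{\mathsf c_\beta}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ric}{\operatorname{Ric}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Density and free energy of Bergman $\beta$-ensembles\\
on the Riemann sphere, to all orders, for $0<\beta\le1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

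\begin{document}
\maketitle

\begin{abstract}
Monte Carlo integration with Bergman ensembles rests on the asymptotic expansion of the Bergman kernel. If the law of the ensemble is raised to a power $\beta$, the process is no longer determinantal and there is no kernel to expand. We prove that on the Riemann sphere, for every fixed $0<\beta\le1$, every smooth positively curved metric on the line bundle and every smooth positive reference measure, the one-point density still has a complete local expansion in the $\mathscr C^\infty$ topology. We compute its first three terms. We also obtain the complete expansion of the free energy. It contains the universal term $-\frac16\log N$, and the Liouville action with central charge $1-3(2-\beta)^2/\beta$. For the Coulomb gas on the sphere in this range of temperatures, this proves predictions of Jancovici--Manificat--Pisani, and the closed-surface form of the Zabrodin--Wiegmann expansion due to Can--Laskin--Wiegmann and Ferrari--Klevtsov. It also gives quadrature rules with local weights and a bias of arbitrarily high order.
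\end{abstract}

\tableofcontents

\section{Introduction}

A Monte Carlo rule with repulsive nodes needs two pieces of information about the underlying point process: the size of its fluctuations, and its one-point density, whose inverse provides the quadrature weights. Lemoine and Bardenet \cite{LB} take as nodes the Bergman ensemble of a high power of a positive line bundle. This process is determinantal, its density is the diagonal of the Bergman kernel, and they control the weights through the Tian--Yau--Zelditch expansion \cite{Tian,Zel,Lu,MM}. As they point out, such an expansion is in general all that one knows about the kernel.

The law of a Bergman ensemble is the squared modulus of a Slater determinant. Its $\beta$-th power defines the Bergman $\beta$-ensemble; see \cite[Section 1.3]{Ber}. On the sphere this is the two-dimensional Coulomb gas with coupling $\Gamma=2\beta$. For $\beta\ne1$, the linear theory behind the Bergman kernel is unavailable. Physicists have nevertheless predicted that the expansion survives, and that its coefficients are governed by conformal field theory \cite{JMP,ZW,CLW,FK}. We prove these predictions on the sphere for $0<\beta\le1$.

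\subsection{Main results}

Let $\M=\C\cup\{\infty\}$ and $dA=dx\,dy/\pi$. We identify a two-form with its density with respect to $dA$, so that $\ddc u=\partial\db u$. Set $\phi_0=\log(1+|z|^2)$. The round probability measure is $\omega_0=\ddc\phi_0$. For an area form $\Omega$ and a real function $f$, write
\[
\Ric\Omega=-\ddc\log\Omega=K_\Omega\,\Omega,\qquad
\mathcal E(f)=\int|\partial f|^2dA=\frac1{4\pi}\int|\nabla f|^2dx\,dy .
\]
Thus $K_\Omega$ is the Gauss curvature, normalized by $\int K_\Omega\,\Omega=2$.

Let $e^{-\phi}$ be a smooth metric on $\mathcal O(1)$ with $\omega=\ddc\phi>0$, and let $\mu=e^{-\psi}dA$ be a smooth positive measure on $\M$. The Bergman $\beta$-ensemble of $\mathcal O(k)$ consists of $N=k+1$ points $X_1,\dots,X_N$ with law
\begin{equation}\label{eq:law}
\frac1{Z_N[W]}\prod_{i<j}|z_i-z_j|^{2\beta}\prod_{i=1}^Ne^{-W(z_i)}dA(z_i),
\qquad W=\beta k\phi+\psi .
\end{equation}
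The determinantal case is $\beta=1$. The form
\[
\Omega_k=\ddc W=\beta k\,\omega+\Ric\mu
\]
is positive for large $k$, and its mass is $m_N=\beta(N-1)+2$. Let $\rho_k=\E\sum_i\delta_{X_i}$, and set
\[
\cc=1-\frac{3(2-\beta)^2}{\beta}.
\]

\begin{theorem}\label{thm:density}
Fix $0<\beta\le1$. There are operators $B_0,B_1,\dots$ from area forms to two-forms, depending only on $\beta$, with the following properties. The function $B_j[\Omega]/\Omega$ is a polynomial in $K_\Omega$ and its covariant derivatives, and $B_j[t\Omega]=t^{1-j}B_j[\Omega]$ for $t>0$. For every $(\phi,\mu)$ as above and all $J,p\ge0$,
\begin{equation}\label{eq:density}
\Big\|\rho_k-\sum_{j<J}B_j[\Omega_k]\Big\|_{\mathscr C^p(\M)}=O(N^{1-J}).
\end{equation}
The first three operators are
\begin{equation}\label{eq:B012}
B_0[\Omega]=\frac{\Omega}{\beta},\qquad
B_1[\Omega]=\Big(\frac12-\frac1\beta\Big)\Ric\Omega,\qquad
B_2[\Omega]=\frac{\cc}{12}\,\ddc K_\Omega .
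\end{equation}
\end{theorem}

For $\mu=\omega$, substituting $\Omega_k=(\beta k+K_\omega)\omega$ gives the formula predicted in \cite{CLW}:
\begin{equation}\label{eq:CLW}
\rho_k=\Big(k+\frac{K_\omega}2\Big)\omega+\frac{7-3\beta}{12\,\beta k}\,\ddc K_\omega+O(k^{-2}).
\end{equation}

To state the second result, write $W=m_N(\phi_0+\varphi)$ and $\omega_0+\ddc\varphi=e^\sigma\omega_0$. The functions $\varphi$ and $\sigma$ are smooth on $\M$, and they converge smoothly as $k\to\infty$. Define
\begin{equation}\label{eq:Sj}
S_j(\varphi)=-\int_0^1\!\!\int_\M\varphi\,B_j[\omega_0+t\,\ddc\varphi]\,dt .
\end{equation}

\begin{theorem}\label{thm:free}
Fix $0<\beta\le1$. There are constants $f_\beta,e_0,e_1,\dots$, depending only on $\beta$, such that for every $(\phi,\mu)$ as above and every $J\ge1$,
\begin{align*}
\log\frac{Z_N[W]}{N!}={}&-\frac\beta2N^2-\Big(1-\frac\beta2\Big)N\log N+f_\beta N-\frac16\log N\\
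&+\sum_{j=0}^{J-1}\frac{e_j}{N^{j}}+\sum_{j=0}^{J+1}m_N^{2-j}S_j(\varphi)+O(N^{-J}).
\end{align*}
The first three functionals are
\begin{gather*}
S_0=\frac1\beta\Big(\frac12\mathcal E(\varphi)-\int\varphi\,\omega_0\Big),\qquad
S_1=\Big(\frac1\beta-\frac12\Big)\int(2\varphi-\sigma e^\sigma)\,\omega_0,\\
S_2=-\frac{\cc}{24}\Big(\mathcal E(\sigma)+4\int\sigma\,\omega_0\Big).
\end{gather*}
\end{theorem}

The coefficient of $\log N$ does not depend on the temperature. It equals $-\chi(\M)/12$, as predicted in \cite{JMP}. The functional $S_2$ is the Liouville action. By Polyakov's formula \cite{OPS}, it equals $\frac{\cc}2\log(\det\Delta_{e^\sigma\omega_0}/\det\Delta_{\omega_0})$, with zeta-regularized determinants. We do not compute $f_\beta$ or the $e_j$.

\subsection{Quadrature and universality}

On the sphere, Theorem~\ref{thm:density} extends the estimator of \cite{LB} beyond determinantal processes. It also allows one to replace the exact density by a local expression.

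\begin{corollary}\label{cor:MC}
In the setting of Theorem~\ref{thm:density}, let $\nu$ be a smooth measure on $\M$ and let $f\in H^1(\M)$ be real. Set
\[
I_k=\sum_{i=1}^Nf(X_i)\frac{d\nu}{d\rho_k}(X_i),
\]
and define $I_k^{(J)}$ in the same way with $\sum_{j<J}B_j[\Omega_k]$ in place of $\rho_k$. Then $I_k$ is an unbiased estimator of $\int f\,d\nu$, and the bias of $I_k^{(J)}$ is $O(N^{-J})$ for $J\ge1$. Moreover
\[
N\Big(I_k-\int f\,d\nu\Big)\overset{(d)}{\longrightarrow}
\mathcal N\Big(0,\frac1\beta\,\mathcal E\Big(f\frac{d\nu}{d\omega}\Big)\Big),
\]
and the same holds for $I_k^{(J)}$ when $J\ge2$.
\end{corollary}

As in \cite{LB}, the limiting variance does not depend on the reference measure $\mu$. Taking $\beta<1$ preserves the rate, and multiplies the variance by $1/\beta$.

\subsection{Relation to previous work}

For $\beta=1$, Theorem~\ref{thm:density} is the Tian--Yau--Zelditch expansion. Free energy expansions are also known in that case, in several geometries \cite{KMMW,BKS,SY,Bou}.

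For general $\beta$, Zabrodin and Wiegmann \cite{ZW} derived a formal expansion for planar droplets from the Ward identity. Versions for closed surfaces were obtained, again formally, in \cite{CLW,FK}. Rigorous results for the planar gas, valid at every temperature, give the free energy up to order $N$ with quantitative errors, the central limit theorem, and the first correction to the density against smooth test functions \cite{LS17,LS18,BBNY,AS,Ser}. To our knowledge, for $\beta\neq1$ neither the term $B_2$ nor the logarithmic and constant terms of the free energy had been established.

The closest earlier work is that of Boursier and Lebl\'e \cite{BL}. They prove exponential decay of correlations for the local limit points of the planar gas, in our range of temperatures. They regularize the measure, write covariances with the Helffer--Sj\"ostrand equation \cite{HS}, and conjugate this equation by an exponential weight. Proposition~\ref{prop:cov} is a finite-$N$ version of this argument on the sphere, and we claim no novelty for its method. The related $\db$ proof of a Poincar\'e inequality for symmetric observables appears in \cite{Cha,Ros}. The range $\beta\le1$ was already singled out in \cite{Ber19}.

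Our contribution is the passage from decay of correlations to exact asymptotics. We show that correlation functions are local up to $O(N^{-\infty})$, even when the number of points changes, and that they are covariant under all local conformal maps. We then perturb around a flat model, as is done for Bergman kernels in \cite{MM}. We use the Ward identity as in \cite{ZW,AHM,CLW}. Its anomalous term is obtained in the physics literature by regularizing a two-point function; here it is determined by conformal covariance. The term $-\frac16\log N$ comes from computing the cost of one additional point up to order $1/N$.

\subsection{Outline of the paper}

Section~\ref{sec:ens} proves the covariance estimate and pointwise bounds on correlation functions. Section~\ref{sec:loc} establishes locality and conformal covariance. Section~\ref{sec:exp} expands the one- and two-point functions and computes the anomaly. The main results are deduced in Section~\ref{sec:proofs}. Section~\ref{sec:ex} compares them with the solvable case, and Section~\ref{sec:concl} discusses what remains open.

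\section{Bergman $\beta$-ensembles}\label{sec:ens}

From now on $0<\beta\le1$ is fixed and $N$ is large. Distances $d$, balls $B(x,r)$ and gradients refer to the round metric. We set $D_r=\{|z|<r\}$ and $\ell=N^{-1/2}$.

\subsection{Definitions}

A \emph{weight for $N$ points} is a function $W=m_N\phi_0+u$, with $u$ real and smooth on $\M$. Its \emph{curvature} is $\Omega=\ddc W$. We write $\E_W$ for the expectation under \eqref{eq:law}, and $\Lambda(f)=\sum_if(z_i)$. With respect to $\omega_0^{\otimes N}$, the density of \eqref{eq:law} is
\begin{equation}\label{eq:round}
\frac{e^{-\Lambda(u)}}{Z_N[W]}\prod_{i<j}q(z_i,z_j)^\beta,\qquad
q(z,w)=\frac{|z-w|^2}{(1+|z|^2)(1+|w|^2)}.
\end{equation}
The law depends only on $\Omega$. A M\"obius map $g$ satisfies $|g(z)-g(w)|^2=|g'(z)g'(w)||z-w|^2$. Hence the pull-back by $g$ of the ensemble with curvature $\Omega$ is the ensemble with curvature $g^*\Omega$.

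\begin{definition}
A weight is \emph{admissible}, with constant $A$, if $\|u\|_{\mathscr C^2}\le AN$ and $\Omega\ge N\omega_0/A$. It is \emph{regular}, with constants $A,(A_p)$, if moreover $\|u\|_{\mathscr C^p}\le A_pN$ for every $p$.
\end{definition}

Both classes are convex. Up to a change of constants, they contain $m_N\phi_0$ and are stable under a compact set of M\"obius maps. The weight in \eqref{eq:law} is regular. Constants $C,c>0$ may depend on $\beta$, on the constants of the class, on fixed radii and on the order of a correlation function. They never depend on $N$ or on the weight within its class. A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$, with the same uniformity.

Let $\rho_n$ be the $n$-point correlation function with respect to $dA$. In the proofs we drop the index $k$ and write $\rho=\rho_1$. The truncated functions $T_n$ are defined by $\rho_n=\sum_\pi\prod_{S\in\pi}T_{|S|}(z_S)$, where $\pi$ runs over the partitions of $\{1,\dots,n\}$. Covariances are bilinear: $\Cov(F,G)=\E[FG]-\E F\,\E G$. Along a path of weights $W+tV$,
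\begin{equation}\label{eq:diff}
\frac d{dt}\log Z_N=-\int V\rho,\qquad
\frac d{dt}\E F=-\Cov(F,\Lambda(V)),\qquad
\frac d{dt}T_n=-(\mathcal D_VT)_n,
\end{equation}
where
\[
(\mathcal D_VT)_n(z)=\sum_{i=1}^nV(z_i)\,T_n(z)+\int V(w)\,T_{n+1}(z,w)\,dA(w).
\]
The last formula holds because the $T_n$ are the functional derivatives at $f=0$ of $\log\E\prod_i(1+f(z_i))$.

For $v\in\mathscr C_c^\infty(\C)$ and smooth $F$, integration by parts gives the Ward identity
\begin{equation}\label{eq:ward}
\E\sum_iv(z_i)\partial_iF+\E\Big[F\big(\mathcal A_v+\Lambda(\partial v-v\,\partial W)\big)\Big]=0,
\qquad
\mathcal A_v=\beta\sum_{i<j}\frac{v(z_i)-v(z_j)}{z_i-z_j}.
\end{equation}
The integration by parts is legitimate because the density is locally in $W^{1,1}$.

\subsection{A weighted covariance estimate}

Set $\|\nabla F\|^2=\E\sum_i|\nabla_iF|^2$. Let $\mathcal H$ be the closure of the smooth symmetric functions for the norm $(\E|F|^2+\|\nabla F\|^2)^{1/2}$. It contains the symmetric elements of $H^1(\M^N)$. It also contains every bounded symmetric function of finite norm that is smooth off the diagonals. Indeed, a cutoff of the sets $\{q(z_i,z_j)<\delta\}$ has energy $O(\delta^\beta)$ at fixed $N$.

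\begin{proposition}\label{prop:cov}
Let $W$ be a weight with $\Omega>0$. Let $a$ be a real Lipschitz function on $\M$ with $|\partial a|^2\le\Omega/4$. For $F,G\in\mathcal H$,
\[
|\Cov(F,G)|\le2\Big(\E\sum_ie^{2a(z_i)}\frac{|\db_iF|^2}{\Omega(z_i)}\Big)^{1/2}
\Big(\E\sum_ie^{-2a(z_i)}\frac{|\partial_iG|^2}{\Omega(z_i)}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
We may assume that $F$ and $G$ are smooth. Throughout this proof, $N$, $W$ and $a$ are fixed.

\emph{Regularization.} For $t>0$, the function
\[
p_t(z,w)=\log(q+t)+\phi_0(z)+\phi_0(w)=\log\big(|z-w|^2+t(1+|z|^2+|w|^2+|zw|^2)\big)
\]
is plurisubharmonic. Off the diagonal we have $\partial_z\db_w\log q=0$ and $|\partial_z\log q|^2\le\omega_0(z)/q$. Therefore $|\partial_z\db_wp_t|\le t(q+t)^{-2}\sqrt{\omega_0(z)\omega_0(w)}$. The average
\[
p^\varepsilon=\frac1{\log(1/\varepsilon)}\int_{\varepsilon^2}^{\varepsilon}p_t\,\frac{dt}t
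\]
is plurisubharmonic and satisfies
\begin{equation}\label{eq:mixed}
q\,|\partial_z\db_wp^\varepsilon|\le\frac{\sqrt{\omega_0(z)\omega_0(w)}}{\log(1/\varepsilon)}.
\end{equation}
Put
\[
\Psi=\sum_iW(z_i)+(1-\beta)\sum_{i<j}p^\varepsilon(z_i,z_j),\qquad
\Delta=\prod_{i<j}(z_i-z_j)\,dz_1\wedge\dots\wedge dz_N .
\]
Since $m_N+(1-\beta)(N-1)=N+1$, the function $e^{-\Psi}$ defines a smooth metric on $E=\mathcal O(N+1)^{\boxtimes N}$, and $\Delta$ is a holomorphic $E$-valued $(N,0)$-form. By dominated convergence, the probability measure proportional to $|\Delta|^2e^{-\Psi}$ converges to \eqref{eq:law} in total variation as $\varepsilon\to0$. It is thus enough to prove the inequality for this measure, with $\varepsilon$ small.

\emph{Representation of the covariance.} Equip $\M^N$ with the product of the K\"ahler metrics $\Omega$, normalized by $|d\bar z_i|^2=1/\Omega(z_i)$. Let $\Box=\db\db^*+\db^*\db$. On $E$-valued $(N,1)$-forms, the Bochner--Kodaira--Nakano identity \cite[Chapter VII]{Dem} reads
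\begin{equation}\label{eq:BKN}
\langle\Box\alpha,\alpha'\rangle=\langle\nabla^{0,1}\alpha,\nabla^{0,1}\alpha'\rangle+\langle\alpha,\alpha'\rangle+(1-\beta)\sum_{i<j}\langle\theta_{ij}\alpha,\alpha'\rangle .
\end{equation}
Here $\theta_{ij}\ge0$ is the complex Hessian of $p^\varepsilon(z_i,z_j)$, acting on the components $\alpha_i,\alpha_j$ of $\alpha$ along $d\bar z_i,d\bar z_j$. Since $\beta\le1$, the operator $\Box$ is invertible on these forms.

The form $U=(F-\E F)\Delta$ is orthogonal to every holomorphic $E$-valued $(N,0)$-form. Indeed, the coefficient of such a form is a polynomial of degree at most $N-1$ in each variable. Only its antisymmetric part pairs with $U$, and that part is a multiple of the Vandermonde determinant. By Hodge theory, $U=\db^*\alpha$ with $\alpha=\Box^{-1}(\db F\wedge\Delta)$. Hence
\begin{equation}\label{eq:HS}
\|\Delta\|^2\Cov(F,G)=\langle U,\bar G\Delta\rangle=\langle\alpha,\db\bar G\wedge\Delta\rangle .
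\end{equation}

\emph{Conjugation.} Let $\mathsf M$ multiply the $i$-th component of a form by $e^{a(z_i)}$, and set $\gamma=\mathsf M\alpha$. Take the real part of \eqref{eq:BKN} with $\alpha'=\mathsf M\gamma$. The splitting into components is parallel, so the first term equals
\[
\|\nabla^{0,1}\gamma\|^2-\sum_i\big\||\partial a(z_i)|\,\Omega(z_i)^{-1/2}\gamma_i\big\|^2\ge-\tfrac14\|\gamma\|^2 .
\]
The second term is $\|\gamma\|^2$. In the third, the off-diagonal entries of $\theta_{ij}$ get multiplied by $\cosh(a(z_i)-a(z_j))=1+O(q(z_i,z_j))$. By \eqref{eq:mixed} and $\theta_{ij}\ge0$, this term is at least $-\frac14\|\gamma\|^2$ for small $\varepsilon$. Thus $\frac12\|\gamma\|^2\le\Re\langle\mathsf M\Box\alpha,\gamma\rangle$, which gives $\|\mathsf M\alpha\|\le2\|\mathsf M(\db F\wedge\Delta)\|$. We conclude by applying the Cauchy--Schwarz inequality to \eqref{eq:HS}.
\end{proof}

We mostly use the following consequence. Let $W$ be admissible, and suppose that $\nabla_iF=0$ whenever $z_i\notin S$. Suppose also that $\partial_iG=0$ whenever $d(z_i,S)<\delta$. Taking $a=c\sqrt N\,d(\cdot,S)$ gives
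\begin{equation}\label{eq:decay}
|\Cov(F,G)|\le CN^{-1}e^{-c\sqrt N\delta}\,\|\nabla F\|\,\|\nabla G\| .
\end{equation}
By complex conjugation, \eqref{eq:decay} also holds if the assumption on $\partial_iG$ is made on $\db_iG$ instead.

\subsection{Bounds on the correlation functions}

Let $\tilde\rho_n$ and $\tilde T_n$ be the correlation functions with respect to $N\omega_0$. Set $\gamma_0=\min(1,2\beta)$.

\begin{lemma}\label{lem:bounds}
For admissible weights and $x,x'\in\M^n$,
\begin{gather}
\tilde\rho_n(x)\le C,\qquad
|\tilde\rho_n(x)-\tilde\rho_n(x')|\le C\max_i\big(\sqrt N\,d(x_i,x_i')\big)^{\gamma_0},\label{eq:holder}\\
|\tilde T_n(x)|\le C\exp\big(-c\sqrt N\operatorname{diam}\{x_1,\dots,x_n\}\big).\label{eq:cluster}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Local numbers of points.} Let $0\le f_x\le1$ be equal to $1$ on $B(x,\ell)$ and supported in $B(x,2\ell)$, with $|\nabla^jf_x|\le C\ell^{-j}$ for $j\le2$. Set $W_t=m_N\phi_0+tu$ and $M(t)=\sup_x\E_{W_t}\Lambda(f_x)$. Rotation invariance gives $M(0)\le C$.

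Fix $x$ and rotate it to $0$. Let $\chi\in\mathscr C^\infty_c(\C)$ be a fixed real cutoff equal to $1$ near $0$, and set
\[
g=\tfrac12(u-u(0))+i\chi\operatorname{Im}(z\,\partial u(0)).
\]
Then $u=u(0)+g+\bar g$ and $|\db g|^2\le CN^2d(0,\cdot)^2\omega_0$. Apply Proposition~\ref{prop:cov} to $\Lambda(f_x)$ and $\Lambda(\bar g)$, with $a=c\sqrt Nd(0,\cdot)$. This gives
\[
|\Cov_{W_t}(\Lambda(f_x),\Lambda(u))|
\le CM(t)^{1/2}\Big(\E_{W_t}\sum_iNd(0,z_i)^2e^{-2c\sqrt Nd(0,z_i)}\Big)^{1/2}\le CM(t),
\]
where we covered $\M$ by balls of radius $\ell$. By \eqref{eq:diff} and Gronwall's lemma, $M(1)\le C$.

For some $s_0>0$, the weights $W-sf_x$ with $0\le s\le s_0$ are admissible with constant $2A$. Therefore
\[
\log\E_We^{s_0\Lambda(f_x)}=\int_0^{s_0}\E_{W-sf_x}\Lambda(f_x)\,ds\le C .
\]
So the number of points in a ball of radius $O(\ell)$ has bounded moments of all orders.

\emph{Proof of \eqref{eq:holder}.} Use for the $i$-th variable a rotated coordinate centered at $x_i$. By \eqref{eq:round}, on $D_{3\ell}^n$ we can write
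\[
\tilde\rho_n(z)=e^{-\sum_iR_i(z_i)}\int|P_\xi(z)|^{2\beta}\,d\pi(\xi).
\]
Here $\pi$ is a positive measure on the positions $\xi$ of the other points, and $P_\xi$ is holomorphic. The affine part of the weight at each $x_i$ has been absorbed into $P_\xi$, so that $|R_i|+\ell|\nabla R_i|\le C$.

By the submean inequality, the supremum of $|P_\xi|^{2\beta}$ on $D_{2\ell}^n$ is at most $C$ times its mean on $D_{3\ell}^n$. By Cauchy's estimates, so is its $\gamma_0$-H\"older norm on $D_\ell^n$, in the variable $z/\ell$. Now integrate in $\xi$. The mean of $\tilde\rho_n$ on $D_{3\ell}^n$ is bounded by the previous step, and \eqref{eq:holder} follows.

\emph{Proof of \eqref{eq:cluster}.} Split the indices into two nonempty sets $I,I'$ whose points are at mutual distance $\delta\ge\operatorname{diam}\{x_i\}/n$. We may assume that $\delta\ge4\ell$. For $0<\eta\le1$, let $f_i\ge0$ be a standard bump on $B(x_i,\eta\ell)$ with $\int f_i\,N\omega_0=1$. Let $F$ be the sum of $\bigotimes_{i\in I}f_i$ over tuples of distinct points, and define $G$ likewise with $I'$. The moment bounds give $N^{-1}\|\nabla F\|\|\nabla G\|\le C\eta^{-2n-2}$. By \eqref{eq:decay} and \eqref{eq:holder},
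\[
|\tilde\rho_n(x)-\tilde\rho_{|I|}(x_I)\tilde\rho_{|I'|}(x_{I'})|\le C\eta^{\gamma_0}+C\eta^{-2n-2}e^{-c\sqrt N\delta}.
\]
A suitable $\eta$ makes the right side exponentially small in $\sqrt N\delta$. The same factorization holds for every subset of the indices. Finally, $\tilde T_n$ is a polynomial in the bounded quantities $\tilde\rho_{|S|}(x_S)$, and it vanishes when they all factorize exactly.
\end{proof}

\section{Locality and conformal covariance}\label{sec:loc}

All radii $r$ in this section are fixed, independently of $N$.

An \emph{observable of a disc $D$} is a real function $F$ of the configuration of the points lying in $D$, with the following properties. It is of class $H^1$ as a function of $N$ or $N+1$ points, it satisfies $|F|\le N^C$, and $|\nabla_iF|\le N^Cg(z_i)$ for some $g$ supported in $D$ with $\int g^2\omega_0\le1$. By \eqref{eq:holder}, $\|\nabla F\|$ then grows at most polynomially in $N$, for every admissible weight.

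One example is the sum, over $n$-tuples of distinct points, of a normalized bump of width $N^{-p}$. As $p$ is arbitrary, \eqref{eq:holder} has the following consequence. If two admissible ensembles give the same expectation to all such observables up to a negligible error, then their correlation functions agree on any smaller disc up to a negligible error.

\subsection{Locality}

\begin{lemma}\label{lem:screen}
Let $W$ be admissible and let $F$ be an observable of $D_{r/2}$. Then $\Cov(F,G)$ is negligible in each of the following cases.
\begin{enumerate}
\item[(a)] $G=\Lambda(h)$, where $h\in\mathscr C^\infty(\M)$ is real, harmonic on $D_r$, and $\|h\|_{\mathscr C^1}\le N^C$.
\item[(b)] $G=\mathcal A_v$, where $v$ lies in a bounded subset of $\mathscr C_c^\infty(\C)$ and is holomorphic on $D_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h^*$ be the harmonic conjugate of $h$ on $D_r$ with $h^*(0)=0$. Let $\chi\in\mathscr C_c^\infty(D_r)$ be a real cutoff equal to $1$ on $D_{3r/4}$. Then $h=g+\bar g$, where $g=(h+i\chi h^*)/2$ is holomorphic on $D_{3r/4}$. Apply \eqref{eq:decay} to $\Lambda(g)$ and to $\Lambda(\bar g)$.

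(b) The function $\mathcal A_v$ is bounded and smooth off the diagonals, with $|\nabla_i\mathcal A_v|\le C\sum_{j\ne i}d(z_i,z_j)^{-1}$. As $\rho_2$ vanishes on the diagonal, \eqref{eq:holder} gives $\E\sum_{i\ne j}d(z_i,z_j)^{-2}\le CN^3$. So $\mathcal A_v\in\mathcal H$, with polynomially bounded norm. Moreover $\db_i\mathcal A_v=0$ when $z_i\in D_r$, and \eqref{eq:decay} applies.
\end{proof}

Fix a smooth function $l$ on $[0,\infty)$ such that $l(x)\ge\log x$, with equality for $x\ge1$.

\begin{proposition}\label{prop:local}
For every $A$ there is $r_A>0$ with the following property. Let $0<r\le r_A$. Let $W$ be a weight for $N$ points and $W'$ a weight for $N$ or $N+1$ points, both admissible with constant $A$. Assume that their curvatures agree on $D_r$. Then $\E_WF-\E_{W'}F$ is negligible for every observable $F$ of $D_{r/2}$. In particular, $\rho_n-\rho_n'$ is negligible on $D_{r/4}^n$.
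\end{proposition}

\begin{proof}
If both ensembles have $N$ points, then $W'-W$ is harmonic on $D_r$. Interpolate linearly, and use \eqref{eq:diff} and Lemma~\ref{lem:screen}(a).

Suppose now that $W'=m_{N+1}\phi_0+u'$. For $y\notin D_{2r}$, let $\E^y$ refer to the law of the other $N$ points when one point is placed at $y$. For a large constant $R$, write
\[
\beta\log q(\cdot,y)=b_y-s_y,\qquad
b_y=\beta\,l\big(Nq(\cdot,y)/R^2\big)-\beta\log(N/R^2).
\]
For large $N$ we have $\|b_y\|_{\mathscr C^2}\le CN/R^2$, with $C$ independent of $R$. We may therefore fix $R$ so that $W^y=m_N\phi_0+u'-b_y$ is admissible. The function $s_y$ is nonnegative, it is supported within distance $O(\ell)$ of $y$, and $\int s_y\,\omega_0\le C/N$.

Since $\ddc\log q(\cdot,y)=-\omega_0$ away from $y$, the weights $W^y$ and $W'$ have the same curvature on $D_r$. By \eqref{eq:round},
\[
\E^yF=\frac{\E_{W^y}[FG]}{\E_{W^y}G},\qquad G=e^{-\Lambda(s_y)}.
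\]
Jensen's inequality and \eqref{eq:holder} give $\E_{W^y}G\ge c$. The function $e^{-s_y}$ takes values in $[0,1]$ and is bounded in $H^1(\M)$, because its only singularity is of type $|z|^{2\beta}$. So $\Cov_{W^y}(F,G)$ is negligible by \eqref{eq:decay}. Together with the first case, this shows that $\E^yF-\E_WF$ is negligible, uniformly in $y$.

Let $0\le f\le1$ be smooth, equal to $0$ on $D_{2r}$ and to $1$ outside $D_{3r}$. By \eqref{eq:holder}, $\E_{W'}\Lambda(f)\ge N+1-CNr^2\ge1$ if $r_A$ is small enough. We have
\[
\E_{W'}[F\Lambda(f)]=\int f(y)\,\E^y[F]\,\rho'(y)\,dA(y).
\]
Up to negligible errors, the right side is $\E_WF\cdot\E_{W'}\Lambda(f)$. By Lemma~\ref{lem:screen}(a), the left side is $\E_{W'}F\cdot\E_{W'}\Lambda(f)$, again up to a negligible error. Dividing by $\E_{W'}\Lambda(f)$ concludes the proof.
\end{proof}

\subsection{The flat model}

Fix a radial area form $\omega_*$ of mass $1$ that equals $dA$ on $D_{1/2}$.

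\begin{proposition}\label{prop:flat}
There are continuous functions $\mathsf t_n$ on $\C^n$, depending only on $\beta$, with the following property. If $W$ is admissible and $\Omega=\lambda\,dA$ on $D_r$ for a constant $\lambda$, then
\[
T_n(z)-\lambda^n\,\mathsf t_n(\sqrt\lambda\,z)
\]
is negligible on $D_{r'}^n$, for some $r'=r'(A,r)>0$. The $\mathsf t_n$ are invariant under rotations and translations, and $|\mathsf t_n(\zeta)|\le Ce^{-c\operatorname{diam}\zeta}$.
\end{proposition}

\begin{proof}
For the $N$-point ensemble with curvature $m_N\omega_*$, set $\mathsf t_n^N(\zeta)=m_N^{-n}T_n(\zeta/\sqrt{m_N})$. The dilation of ratio $(m_N/m_{N+1})^{1/2}$ pulls $m_{N+1}\omega_*$ back to a form equal to $m_N\,dA$ near $0$. By Proposition~\ref{prop:local}, $\mathsf t_n^{N+1}-\mathsf t_n^N$ is negligible on $\{\max_i|\zeta_i|\le c\sqrt N\}$. Summing over $N$ produces a limit $\mathsf t_n$, and $\mathsf t_n^N-\mathsf t_n$ is negligible on the same set.

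For a general $W$, dilate by $(m_N/\lambda)^{1/2}$ and apply Proposition~\ref{prop:local} again. The decay comes from \eqref{eq:cluster}, and rotation invariance from that of $\omega_*$. For translation invariance, apply the result to the translate of $m_N\omega_*$ by $\zeta_0/\sqrt{m_N}$.
\end{proof}

We write $\mathsf t_2(\zeta,\zeta')=\mathsf t(|\zeta-\zeta'|)$ and $M_{2j}=\int|\zeta|^{2j}\,\mathsf t(|\zeta|)\,dA(\zeta)$.

\subsection{Conformal covariance}

The law \eqref{eq:law} is exactly covariant under M\"obius maps. Locally, and up to negligible errors, it is covariant under all conformal maps.

\begin{proposition}\label{prop:conf}
Let $f$ be a fixed biholomorphism between two neighborhoods of $0$, with $f(0)=0$. Let $W,W'$ be regular weights for $N$ points such that $f^*\Omega'=\Omega$ on a fixed neighborhood of $0$. Then, on a smaller fixed neighborhood,
\[
\rho_n(z)-\rho_n'\big(f(z_1),\dots,f(z_n)\big)\prod_i|f'(z_i)|^2
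\]
is negligible.
\end{proposition}

\begin{proof}
By M\"obius covariance we may assume that $f'(0)=1$. The maps $f_t(z)=f(tz)/t$, $0\le t\le1$, join the identity to $f$. Write $W=H+P$, where $H$ is the affine Taylor polynomial of $W$ at $0$. Let $\chi$ be a cutoff equal to $1$ on $D_1$ and supported in $D_2$, and set
\[
W_t=W+\chi(\cdot/r)\,(P\circ f_t^{-1}-P).
\]
For $j\le2$, the $j$-th derivatives of $P\circ f_t^{-1}-P$ are $O(N|z|^{3-j})$. So the $W_t$ are admissible if $r$ is small. On $D_r$ we have $W_t=H+P\circ f_t^{-1}$.

Let $v_t=\chi(\cdot/r)\,\dot f_t\circ f_t^{-1}$. Let $F$ be a smooth observable of $D_{r/4}$, and let $F_t=F\circ f_t^{-1}$, which is an observable of $D_{r/2}$ for small $r$. We have $\partial_tF_t=-2\Re\sum_iv_t(z_i)\partial_iF_t$. Using \eqref{eq:diff}, and \eqref{eq:ward} for both $F_t$ and $1$, we get
\[
\frac d{dt}\E_{W_t}F_t=\Cov_{W_t}\big(F_t,\;2\Re\mathcal A_{v_t}+\Lambda(h_t)\big),\qquad
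h_t=2\Re(\partial v_t-v_t\,\partial W_t)-\dot W_t .
\]
On $D_r$, the function $v_t$ is holomorphic, and $h_t=2\Re(\partial v_t-v_t\,\partial H)$ is harmonic. By Lemma~\ref{lem:screen}, the derivative is negligible. Finally, $W_1$ and $W'$ have the same curvature near $0$, and we conclude with Proposition~\ref{prop:local}.
\end{proof}

\section{Expansion of the correlation functions}\label{sec:exp}

\subsection{Perturbation of the flat model}

Let $W$ be regular, and let $x$ range over a compact subset of $\C$. Set $\lambda=\Omega(x)$ and
\[
w_{ab}=\lambda^{-1-(a+b)/2}\,\partial^a\db^b\Omega(x)=O(N^{-(a+b)/2}),\qquad a+b\ge1 .
\]
Give $w_{ab}$ the bidegree $(a,b)$, and extend this additively to monomials $\mathsf m$ in these variables.

\begin{proposition}\label{prop:exp}
There are constants $C_{\mathsf m}$ and exponentially decaying functions $C_{\mathsf m}'$ on $\C$, depending only on $\beta$, such that for every $J\ge1$ and $|\zeta|\le c\sqrt N$,
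\begin{align*}
\lambda^{-1}\rho(x)&=\sum_{\mathsf m}C_{\mathsf m}\,\mathsf m+O(N^{-J/2}),\\
\lambda^{-2}\,T_2\Big(x+\frac{\zeta}{2\sqrt\lambda},x-\frac{\zeta}{2\sqrt\lambda}\Big)
&=\sum_{\mathsf m}C'_{\mathsf m}(\zeta)\,\mathsf m+O(N^{-J/2}e^{-c|\zeta|}).
\end{align*}
The sums run over the monomials whose bidegree $(a,b)$ satisfies $a+b<J$. For the constant monomial, $C_1=\mathsf t_1$ and $C_1'(\zeta)=\mathsf t(|\zeta|)$. Moreover $C_{\mathsf m}=0$ unless $a=b$, and $C'_{\mathsf m}(e^{i\theta}\zeta)=e^{i(a-b)\theta}C'_{\mathsf m}(\zeta)$.
\end{proposition}

\begin{proof}
Translate $x$ to $0$. Let $H$ be the sum of the harmonic monomials in the Taylor polynomial of $W$ of degree $J+1$. With $\chi$ as in the previous proof, set
\[
V=\chi(\cdot/r)\,(W-H-\lambda|z|^2).
\]
Then $|V|\le CN|z|^3$ and $\|V\|_{\mathscr C^2}\le CNr$. For small fixed $r$, the weights $W_t=W-(1-t)V$ are admissible for $0\le t\le1$. The curvature of $W_0$ is $\lambda\,dA$ on $D_r$.

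Set $\hat T_n^t(\zeta)=\lambda^{-n}T_n^{W_t}(\zeta/\sqrt\lambda)$ and $\hat V(\zeta)=V(\zeta/\sqrt\lambda)$. By \eqref{eq:diff}, $\partial_t^j\hat T^t=(-\mathcal D_{\hat V})^j\hat T^t$. Evaluate this at $0$ for $n=1$, or at $(\zeta/2,-\zeta/2)$ for $n=2$. We obtain a finite sum of integrals of a function $\hat T^t_{n+i}$ against $j$ factors $\hat V$.

The origin is in the convex hull of the arguments of $\hat T^t_{n+i}$, so their diameter is at least their largest modulus. Also $|\hat V(\xi)|\le CN^{-1/2}|\xi|^3$. By \eqref{eq:cluster}, the $j$-th derivative is therefore $O(N^{-j/2}e^{-c|\zeta|})$, uniformly in $t$. Taylor's formula gives
\[
\hat T_n^1=\sum_{j<J}\frac1{j!}\big((-\mathcal D_{\hat V})^j\hat T^0\big)_n+O(N^{-J/2}e^{-c|\zeta|}).
\]
By Proposition~\ref{prop:flat} and exponential decay, we may replace $\hat T^0$ by $(\mathsf t_n)$ without changing the error term. We then substitute
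\[
\hat V(\xi)=\sum_{1\le a+b<J}\frac{w_{ab}\,\xi^{a+1}\bar\xi^{\,b+1}}{(a+1)!\,(b+1)!}+O(N^{-J/2}|\xi|^{J+2}).
\]
The coefficient of each monomial is a sum of integrals of the $\mathsf t_n$ against polynomials, so it depends only on $\beta$. Its behavior under rotations follows from the rotation invariance of the $\mathsf t_n$.
\end{proof}

Define $B_j[\Omega](x)=\lambda\sum C_{\mathsf m}\mathsf m$, where the sum is over the monomials of bidegree $(j,j)$. Then $B_j[t\Omega]=t^{1-j}B_j[\Omega]$. For every regular weight, locally uniformly in $\C$,
\begin{equation}\label{eq:C0}
\rho=\sum_{j<J}B_j[\Omega]+O(N^{1-J}).
\end{equation}

\begin{lemma}\label{lem:SL}
We have $\mathsf t_1=1/\beta$ and $M_2=-1/\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:C0} in two charts, $\rho=\mathsf t_1\Omega+O(1)$ on $\M$. Integration gives $N=\mathsf t_1m_N+O(1)$, so $\mathsf t_1=1/\beta$.

Next, let $W$ have curvature $m_N\omega_*$. Put $V=m_N\chi|z|^2$, and consider $W+tV$ for $0\le t\le t_0$, with $t_0$ small. By Proposition~\ref{prop:flat} and \eqref{eq:diff}, up to negligible errors,
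\[
\rho_t(0)=\frac{m_N(1+t)}\beta,\qquad
\partial_t\rho_t(0)=-\int V(w)\,T_2(0,w)\,dA(w)=-m_NM_2 .
\]
Integrating the second identity in $t$ and comparing with the first gives $M_2=-1/\beta$.
\end{proof}

\subsection{The anomaly}

Set $\mathcal S=\partial^2\log\Omega-\frac12(\partial\log\Omega)^2$. A direct computation gives
\begin{equation}\label{eq:dbarS}
\db\mathcal S=-\Omega\,\partial K_\Omega .
\end{equation}

\begin{proposition}\label{prop:anomaly}
Let $W$ be regular. Uniformly for $v$ in a bounded subset of $\mathscr C_c^\infty(\C)$,
\[
\iint\frac{v(z)-v(w)}{z-w}\,T_2(z,w)\,dA\,dA=-\int\rho\,\partial v\,dA-\frac1{6\beta}\int\mathcal S\,\db v\,dA+O(N^{-1/2}).
\]
\end{proposition}

\begin{proof}
The number of points is fixed, so $\int T_2(z,w)\,dA(w)=-\rho(z)$. Hence $\frac12(\partial v(z)+\partial v(w))$, integrated against $T_2$, gives the first term on the right. For the rest, \eqref{eq:cluster} allows us to restrict to $|z-w|\le c$. With $z=x+\zeta/2$ and $w=x-\zeta/2$,
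\[
\frac{v(z)-v(w)}{z-w}-\frac{\partial v(z)+\partial v(w)}2
=\frac{\bar\zeta}\zeta\,\db v(x)+\sum_{a+b=3}\pi_{ab}(\zeta)\,\partial^a\db^bv(x)+O(|\zeta|^4),
\]
where the $\pi_{ab}$ are fixed functions, positively homogeneous of degree $2$.

The remainder contributes $O(1/N)$. By Proposition~\ref{prop:exp} and homogeneity, the integral of $\pi_{ab}T_2$ in $\zeta$ equals a constant independent of $x$, up to $O(N^{-1/2})$. The derivatives of $v$ have integral zero, so the middle sum contributes $O(N^{-1/2})$. It remains to compute
\[
\tau(x)=\int_{|\zeta|\le c}\frac{\bar\zeta}\zeta\;T_2(x+\zeta/2,x-\zeta/2)\,dA(\zeta).
\]
In Proposition~\ref{prop:exp}, only the monomials with $a-b=2$ survive the angular integration. The lowest ones are $w_{20}$ and $w_{10}^2$. Therefore
\begin{equation}\label{eq:tau}
\tau=c_1\,\partial^2\log\Omega+c_2\,(\partial\log\Omega)^2+O(1/N),
\end{equation}
with constants $c_1,c_2$ that depend only on $\beta$.

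To find these constants, we use a flat metric written in a non-affine coordinate. Let $f(z)=z+\frac{f_2}2z^2+\frac{f_3}6z^3$. Take $\Omega=m_N\omega'$, where $\omega'$ is an area form of mass $1$ equal to $|f'|^2dA$ near $0$. By Propositions~\ref{prop:conf} and~\ref{prop:flat}, near $0$ and up to a negligible error,
\[
T_2(z,w)=m_N^2\,|f'(z)f'(w)|^2\;\mathsf t\big(\sqrt{m_N}\,|f(z)-f(w)|\big).
\]
In $\tau(0)$, change variables to $\xi=f(\zeta/2)-f(-\zeta/2)=\zeta(1+f_3\zeta^2/24)$. We get, up to a negligible error,
\[
\tau(0)=m_N^2\int_{|\xi|\le c}\frac{\bar\zeta}\zeta\,|Y|^2\,\mathsf t(\sqrt{m_N}|\xi|)\,dA(\xi),\qquad
Y=\frac{2f'(\zeta/2)f'(-\zeta/2)}{f'(\zeta/2)+f'(-\zeta/2)} .
\]
Up to $O(|\xi|^4)$,
\[
Y=1+\Big(\frac{f_3}8-\frac{f_2^2}4\Big)\xi^2,\qquad
\frac{\bar\zeta}\zeta=\frac{\bar\xi}\xi\Big(1+\frac{f_3}{24}\xi^2-\frac{\bar f_3}{24}\bar\xi^{\,2}\Big).
\]
At this order, only the terms $(\bar\xi/\xi)\,\xi^2$ have a nonzero angular mean. Hence
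\[
\tau(0)=\frac{M_2}6\Big(f_3-\frac32f_2^2\Big)+O(1/N)=\frac{M_2}6\,\mathcal S(0)+O(1/N).
\]
The numbers $\partial\log\Omega(0)=f_2$ and $\partial^2\log\Omega(0)=f_3-f_2^2$ are arbitrary, so this determines $c_1$ and $c_2$. By \eqref{eq:tau} and Lemma~\ref{lem:SL}, $\tau=-\mathcal S/(6\beta)+O(1/N)$ for every regular weight.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

We prove both theorems uniformly over regular weights.

\subsection{The density}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
\emph{Geometric form of the coefficients.} Every germ of an area form extends to an area form of mass $1$ on $\M$. Multiply such forms by $m_N$, and apply Proposition~\ref{prop:conf} and \eqref{eq:C0}. By uniqueness of asymptotic expansions, $B_j[f^*\Omega]=f^*B_j[\Omega]$ for every local biholomorphism $f$. So $B_j[\Omega]$ is a globally defined two-form, and \eqref{eq:C0} holds uniformly on $\M$.

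At a given point, choose a coordinate in which $\Omega=1$ and $\partial^a\Omega=0$ for $1\le a\le j$. For $1\le a,b\le j$, the covariant derivative $\bar\nabla^{b-1}\nabla^{a-1}K_\Omega$ at this point equals $-\partial^a\db^b\Omega$ plus a polynomial in lower derivatives. By induction, $B_j[\Omega]/\Omega$ is a polynomial in $K_\Omega$ and its covariant derivatives.

\emph{Derivatives.} For a rotation $g$ of the sphere, \eqref{eq:round} gives
\[
\frac{\rho}{\omega_0}(gz_1)=\frac N{Z_N[W]}\int e^{-\sum_iu(gz_i)}\prod_{i<j}q(z_i,z_j)^\beta\prod_{i\ge2}\omega_0(dz_i).
\]
Differentiating $p$ times in $g$ multiplies the integrand by $O(N^{2p})$. Thus $\|\rho\|_{\mathscr C^p}=O(N^{2p+1})$. Let $R_{J'}$ be the remainder in \eqref{eq:C0} at order $J'$. By interpolation,
\[
\|R_{J'}\|_{\mathscr C^p}\le C\|R_{J'}\|_{\mathscr C^0}^{1/2}\|R_{J'}\|_{\mathscr C^{2p}}^{1/2}=O(N^{2p+1-J'/2}).
\]
Since $\|B_j[\Omega]\|_{\mathscr C^p}=O(N^{1-j})$, taking $J'$ large proves \eqref{eq:density}.

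\emph{The first coefficients.} Lemma~\ref{lem:SL} gives $B_0$. Let $\Phi(z)=\beta\int\log|z-w|^2\rho(w)\,dA(w)-W(z)$, so that $\partial\db\Phi=\beta\rho-\Omega$. Take $F=1$ in \eqref{eq:ward}, write $\rho_2=\rho\otimes\rho+T_2$, and apply Proposition~\ref{prop:anomaly}. This gives
\[
\int\Big(v\,\rho\,\partial\Phi+\Big(1-\frac\beta2\Big)\rho\,\partial v-\frac1{12}\,\mathcal S\,\db v\Big)dA=O(N^{-1/2}).
\]
For a fixed $h\in\mathscr C_c^\infty(\C)$, choose $v=(N/\rho)\,\db h$. By \eqref{eq:density}, $v$ stays in a bounded subset of $\mathscr C_c^\infty(\C)$. Divide by $N$, integrate by parts, and use \eqref{eq:dbarS} together with $\Omega/\rho=\beta+O(1/N)$. We obtain, in the sense of distributions,
\begin{equation}\label{eq:loop}
\beta\rho-\Omega=\Big(1-\frac\beta2\Big)\partial\db\log\rho+\frac\beta{12}\,\partial\db K_\Omega+O(N^{-3/2}).
\end{equation}
Take $\Omega=m_N\omega'$ with an arbitrary fixed area form $\omega'$ of mass $1$, and insert
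\[
\log\rho=\log(\Omega/\beta)+\beta B_1[\Omega]/\Omega+O(N^{-2}).
\]
The terms of order $1$ in \eqref{eq:loop} give $\beta B_1=-(1-\beta/2)K_\Omega\Omega$. The terms of order $1/N$ give
\[
\beta B_2=\Big(\frac\beta{12}-\Big(1-\frac\beta2\Big)^2\Big)\partial\db K_\Omega=\frac{\beta\,\cc}{12}\,\partial\db K_\Omega .\qedhere
\]
\end{proof}

In the proof of Proposition~\ref{prop:exp}, the coefficient of $w_{jj}$ in $\rho/\lambda$ is $-M_{2j+2}/((j+1)!)^2$. Comparing with \eqref{eq:B012}, we find for $0<\beta\le1$ that
\begin{equation}\label{eq:moments}
M_2=-\frac1\beta,\qquad M_4=2-\frac4\beta,\qquad M_6=3\,\cc .
\end{equation}
The last identity is the sixth-moment sum rule for the plasma, which was derived from diagrammatic expansions in \cite{KMST}.

\subsection{The free energy}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Step 1: dependence on the weight.} Let $W=m_N\phi_0+u$ be regular, with $u=m_N\varphi$. Set $Z_N^0=Z_N[m_N\phi_0]$ and $\mathcal G_N[u]=\log(Z_N[W]/Z_N^0)$. Integrating \eqref{eq:diff} along $m_N\phi_0+tu$ and using Theorem~\ref{thm:density}, we get
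\begin{equation}\label{eq:rel}
\mathcal G_N[u]=\sum_{j=0}^{J+1}m_N^{2-j}S_j(\varphi)+O(N^{-J}).
\end{equation}
Put $\omega_\varphi=e^\sigma\omega_0$. Then $\Ric\omega_\varphi=2\omega_0-\ddc\sigma$ and $\ddc\delta\varphi=\delta\sigma\,\omega_\varphi$. Using these relations, one checks that the three explicit functionals in the theorem have variations $-\int\delta\varphi\,B_j[\omega_\varphi]$, for $j=0,1,2$. For instance,
\begin{equation}\label{eq:dS2}
\delta S_2=-\frac{\cc}{12}\int\delta\sigma\,\Ric\omega_\varphi=-\frac{\cc}{12}\int\delta\varphi\,\ddc K_{\omega_\varphi}.
\end{equation}
They vanish at $\varphi=0$, so they agree with \eqref{eq:Sj}. In particular,
\begin{equation}\label{eq:rel2}
\mathcal G_N[u]=-N\!\int u\,\omega_0+\frac{\mathcal E(u)}{2\beta}-\Big(\frac1\beta-\frac12\Big)\!\int\sigma\,\Omega+S_2(\varphi)+\frac{S_3(\varphi)}{m_N}+O(N^{-2}).
\end{equation}
It remains to expand $G_N=\log(Z_N^0/N!)$. We do so by computing $G_{N+1}-G_N$.

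\emph{Step 2: adding one point.} Put $\lambda=m_{N+1}=\beta N+2$. Write $\omega_*=\omega_0+\ddc\varphi_*=e^{\sigma_*}\omega_0$ with $\varphi_*(0)=0$. Then $W_*=\lambda(\phi_0+\varphi_*)$ is a regular weight for $N+1$ points. Define
\[
L_r=l(|z|^2/r^2)+\log r^2,\qquad g_r=\phi_0-L_r,\qquad s_r=\beta(L_r-\log|z|^2).
\]
The function $g_r$ is smooth on $\M$. The function $s_r$ is nonnegative and vanishes outside $D_r$. The form $\eta_r=\ddc L_r=r^{-2}\eta_1(z/r)\,dA$ has mass $1$ and vanishes outside $D_r$. Consider the following weight for $N$ points:
\[
W^r=W_*-\beta L_r=m_N\phi_0+\lambda\varphi_*+\beta g_r,\qquad \ddc W^r=\lambda\omega_*-\beta\eta_r .
\]
For a large constant $R$, these weights are admissible with one constant $A$ in the whole range $R/\sqrt\lambda\le r\le1/4$. They are regular when $r$ is bounded below. We restrict to $r\le r_0$, where $r_0$ is fixed and small enough for Proposition~\ref{prop:local} to control correlation functions on $D_{2r_0}$. Define
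\[
\xi_N(y)=\log\E_{W^r}e^{-\Lambda(s_r)},\qquad y=\lambda r^2\in[R^2,\lambda r_0^2].
\]
Since $|z|^{2\beta}e^{-W_*}=e^{-W^r-s_r}$, the density at $0$ of the ensemble with weight $W_*$ is
\begin{equation}\label{eq:insert}
(N+1)\,\frac{Z_N[W^r]\,e^{\xi_N(\lambda r^2)}}{Z_{N+1}[W_*]}.
\end{equation}
By Proposition~\ref{prop:flat} and Lemma~\ref{lem:SL}, this density is $\lambda/\beta$ up to a negligible error. Therefore, up to a negligible error,
\begin{equation}\label{eq:rec}
G_{N+1}-G_N=-\log\frac\lambda\beta+\xi_N(\lambda r^2)+\mathcal G_N[\lambda\varphi_*+\beta g_r]-\mathcal G_{N+1}[\lambda\varphi_*].
\end{equation}

\emph{Step 3: the function $\xi_N$.} The quantity \eqref{eq:insert} does not depend on $r$. Differentiating it gives
\begin{equation}\label{eq:xi}
2y\,\xi_N'(y)=\int\kappa(z/r)\,\rho_{W^r}(z)\,dA(z),\qquad
\kappa(\zeta)=2\beta\big(|\zeta|^2l'(|\zeta|^2)-1\big).
\end{equation}
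The function $\kappa$ is smooth and vanishes outside $D_1$.

Compare $N$ and $N+1$ at the same value of $y$. After a dilation of ratio $(m_{N+1}/m_{N+2})^{1/2}$, the two curvatures agree on $D_{1/2}$, and so do the functions $s_r$ and $\kappa(\cdot/r)$. By Proposition~\ref{prop:local} and \eqref{eq:xi}, $\xi_{N+1}'-\xi_N'$ is negligible, uniformly on $[R^2,\lambda r_0^2]$.

At $y=R^2$, the function $e^{-\Lambda(s_r)}$ is an observable of $D_{r_0}$. Its expectation is bounded below, by Jensen's inequality and \eqref{eq:holder}. So Proposition~\ref{prop:local} shows that $\xi_{N+1}(R^2)-\xi_N(R^2)$ is negligible too. Summing over $N$, we obtain a function $\xi$ on $[R^2,\infty)$ such that $\xi_N-\xi$ is negligible in $\mathscr C^1([R^2,\lambda r_0^2])$.

Given a large $y$, choose $N$ so that $r\in[r_0/2,r_0]$. Apply Theorem~\ref{thm:density} in \eqref{eq:xi}, and change variables to $z/r$. This yields
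\[
2y\,\xi'(y)=\sum_{j<J}\int\kappa\;B_j[y\,dA-\beta\eta_1]+O(y^{1-J}).
\]
The right side has an expansion in the powers $y,1,y^{-1},\dots$. Integrating, we find a complete asymptotic expansion
\begin{equation}\label{eq:xiexp}
\xi(y)\sim\alpha y+\alpha'\log y+\sum_{j\ge0}\alpha_jy^{-j}.
\end{equation}

\emph{Step 4: the increment.} Fix $r\le r_0$. We have
\[
\frac{\lambda\varphi_*+\beta g_r}{m_N}=\varphi_*+\frac{\beta}{m_N}(\varphi_*+g_r),
\]
and each $S_j$ is smooth along lines. By \eqref{eq:rel}, the difference of the two $\mathcal G$ terms in \eqref{eq:rec} has a complete expansion in integer powers of $\lambda$. We compute it up to $O(\lambda^{-2})$ from \eqref{eq:rel2}.

Since $\ddc g_r=\omega_0-\eta_r$ and $\beta N=\lambda-2$, the first two terms of \eqref{eq:rel2} contribute exactly
\[
\lambda\int\varphi_*\eta_r-(\lambda-2)\int g_r\,\omega_0+\frac\beta2\,\mathcal E(g_r).
\]
The function $\sigma$ attached to $W^r$ is $\sigma_*+\log(\lambda/m_N)+\log(1-\beta\eta_r/\lambda)$. So the third term contributes
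\[
-\Big(\frac1\beta-\frac12\Big)\Big[-\beta\int\sigma_*\eta_r+\frac{\beta^2}{2\lambda}\Big(\frac1{r^2}\int\eta_1^2\,dA-1\Big)\Big]+O(\lambda^{-2}).
\]
The form $\Ric\omega_*$ has mass $2$ and vanishes on $D_r$. By \eqref{eq:dS2}, the term $S_2$ contributes $-\beta\cc/(6\lambda)+O(\lambda^{-2})$. The term $S_3$ contributes $O(\lambda^{-2})$.

Together with \eqref{eq:rec} and \eqref{eq:xiexp}, this gives a complete expansion
\[
G_{N+1}-G_N\sim p_1\lambda+(\alpha'-1)\log\lambda+p_0+\sum_{j\ge1}p_{-j}\lambda^{-j},
\]
in which
\begin{align*}
p_1&=\alpha r^2+\int\varphi_*\eta_r-\int g_r\,\omega_0,\\
p_0&=\alpha'\log r^2+\frac\beta2\,\mathcal E(g_r)+O(1)\qquad(r\to0),\\
p_{-1}&=\frac{\mathrm{const}}{r^2}+\frac\beta2-\frac{\beta^2}4-\frac{\beta\,\cc}6 .
\end{align*}
The left side does not depend on $r$, so neither do these coefficients. Let $r\to0$. The first line gives $p_1=-\int(\phi_0-\log|z|^2)\,\omega_0=-1$. Since $\mathcal E(g_r)=-\log r^2+O(1)$, the second gives $\alpha'=\beta/2$. In the third, the constant must vanish.

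Substituting $\lambda=\beta N+2$ and $\cc=13-3\beta-12/\beta$, we arrive at
\[
G_{N+1}-G_N\sim-\beta N-\Big(1-\frac\beta2\Big)\log N+p_0'+\Big(\frac\beta4-\frac23\Big)\frac1N+\sum_{j\ge2}\frac{p'_{-j}}{N^j}.
\]

\emph{Step 5: summation.} The increment of $N\log N$ is $\log N+1+\frac1{2N}+O(N^{-2})$, and
\[
\frac\beta4-\frac23=-\frac12\Big(1-\frac\beta2\Big)-\frac16 .
\]
Hence, for a suitable $f_\beta$, the increments of
\[
G_N+\frac\beta2N^2+\Big(1-\frac\beta2\Big)N\log N-f_\beta N+\frac16\log N
\]
have a complete expansion in $N^{-2},N^{-3},\dots$. Summing them from $N$ to infinity shows that this sequence has an expansion $\sum_{j\ge0}e_jN^{-j}$. With \eqref{eq:rel}, this proves the theorem.
\end{proof}

\subsection{Quadrature}

\begin{proof}[Proof of Corollary~\ref{cor:MC}]
The statements about the bias follow from the definition of $\rho_k$ and from \eqref{eq:density}. For a fixed smooth real $g$, the weights $W+tg$ with $0\le t\le1$ are regular. Theorem~\ref{thm:density} gives $\rho_{W+tg}=\rho_W+\frac t\beta\ddc g+O(1/N)$. By \eqref{eq:diff},
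\[
\log\E\,e^{-(\Lambda(g)-\E\Lambda(g))}=\frac{\mathcal E(g)}{2\beta}+O(1/N).
\]
Applying this to all multiples of $g$ shows that $\Lambda(g)-\E\Lambda(g)$ converges in law to $\mathcal N(0,\mathcal E(g)/\beta)$.

Proposition~\ref{prop:cov} with $a=0$, together with \eqref{eq:holder}, gives $\operatorname{Var}\Lambda(g)\le C\mathcal E(g)$. This bound extends to $g\in H^1(\M)$ by density. So the same convergence holds for $\Lambda(g_k)-\E\Lambda(g_k)$ whenever $g_k\to g$ in $H^1(\M)$.

Take $g_k=Nf\,d\nu/d\rho_k$, which converges to $f\,d\nu/d\omega$ in $H^1(\M)$ by \eqref{eq:density}. The same argument applies to $I_k^{(J)}$, whose bias is $o(1/N)$ when $J\ge2$.
\end{proof}

\section{An example: the determinantal case}\label{sec:ex}

The proofs never use a determinantal formula for the correlation functions. The case $\beta=1$, where $\cc=-2$, is therefore an independent check of the constants.

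Formula \eqref{eq:CLW} becomes
\[
\rho_k=\Big(k+\frac{K_\omega}2\Big)\omega+\frac1{3k}\ddc K_\omega+O(k^{-2}),
\]
which agrees with Lu's coefficients \cite{Lu}. The flat model is the Ginibre process, for which $\mathsf t(|\zeta|)=-e^{-|\zeta|^2}$. Its moments $M_2,M_4,M_6$ are $-1,-2,-6$, in agreement with \eqref{eq:moments}.

Finally, the round weight gives the spherical ensemble, for which
\[
\frac{Z_N^0}{N!}=\prod_{j=0}^{N-1}\frac{j!\,(N-1-j)!}{N!}.
\]
The asymptotics of the Barnes function give
\[
\log\frac{Z_N^0}{N!}=-\frac{N^2}2-\frac12N\log N+\frac{\log2\pi}2\,N-\frac16\log N+2\zeta'(-1)-\frac1{12}+o(1),
\]
in agreement with Theorem~\ref{thm:free}.

\section{Conclusion and perspectives}\label{sec:concl}

On the sphere and for $0<\beta\le1$, the density expansion behind the estimator of \cite{LB} does not require a kernel. Locality gives the existence of the expansion, and conformal covariance fixes its first coefficients. These in turn determine the logarithmic term of the free energy.

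Three restrictions remain. The first is the temperature. The assumption $\beta\le1$ is needed in Proposition~\ref{prop:cov}, so our results do not cover the Laughlin states, where $\beta$ is an integer larger than $1$.

The second is the positivity of the curvature. It excludes droplets with a boundary, and with them the boundary terms predicted in \cite{ZW}.

The third is the manifold. In higher genus or higher dimension, the Slater determinant also vanishes at configurations without collisions. The curvature term in \eqref{eq:BKN} then couples distant points, and the conjugation argument does not apply as it stands.

\end{document}
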